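# Predicting Sequential Block Merging Is PSPACE-Complete on Weighted Oriented Trees and Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential block merging (SBM) solves isotone optimization problems by repeatedly enforcing the most violated order constraint. It is known to converge, and it is fast in experiments. We study SBM, started from singleton blocks, for weighted least squares with weights and data encoded in binary. We prove that it is PSPACE-complete to decide whether SBM ever selects a given constraint. This holds on arbitrarily oriented trees of maximum degree three, and on two-dimensional grids with seven rows. On both classes, for $p$ variables and any fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish runs of at most $2^{p^{\varepsilon}}$ iterations from runs of at least $2^{p/60}$ iterations. The hard instances have weights of exponentially different sizes.

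## Introduction

We study weighted least-squares isotonic regression on a directed acyclic graph $\mathcal G(\mathcal V,\mathcal E)$ with $p$ vertices,

$$\min_{\mathbf x}\ \tfrac12\sum_{i\in\mathcal V} w_i(x_i-y_i)^2,\quad\text{s.t. } x_i\le x_j\ \ \forall\, ij\in\mathcal E, \tag{1}$$

where $w_i>0$. The edge $ij$ has *tail* $i$, *head* $j$, and *violation* $x_i-x_j$.

Wang et al. (2022) introduced SBM for (1) and for more general separable convex losses. Its outer loop merges the two blocks joined by a most violated edge, and its inner loop splits the result if a multiplier is negative. They prove convergence and report large speedups on binary trees and grids. They also show that on a chain SBM becomes the pool adjacent violators algorithm, so it makes at most $p-1$ merges there.

One would like to extend this efficiency guarantee beyond chains, at least to trees and narrow grids. Failing that, one would like a test that recognizes the slow instances. We show that the first goal is unattainable for general weights, and that the second is unattainable unless P = PSPACE.

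Our results concern SBM in exact arithmetic, started from singleton blocks.

(1) We construct weighted instances on which SBM makes $2^{\Omega(p)}$ outer iterations. The graph can be an oriented tree of maximum degree three or a grid with seven rows.

(2) On both classes, we prove that it is PSPACE-complete to decide whether SBM selects a given edge. Unless P = PSPACE, no polynomial-time computable upper bound on the number of iterations is always within a factor $2^{p/100}$ of the true number.

(3) We transfer these results to the Goldfarb–Idnani method with the most-violated-constraint rule.

After discussing earlier work, we describe the construction and state the theorems. All proofs are given in the Supplementary Material at the end.

## Related Works

Problem (1) is easy on the graphs we use. It can be solved with $O(p\log p)$ arithmetic operations on arbitrarily oriented trees (Jackson and Roundy 1991), and with $O(p^2)$ operations on grids (Spouge, Wan, and Wilbur 2003). Our hardness results concern the route that SBM takes to the solution.

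Exponential examples for pivoting methods go back to Klee and Minty (1972). The complexity of predicting such methods was raised by Adler, Papadimitriou, and Rubinstein (2014) and by Disser and Skutella (2015). The latter prove NP-hardness for the network simplex method. For general linear programs, Fearnley and Savani (2015) prove that it is PSPACE-complete to decide whether Dantzig's rule ever selects a given variable.

In convex quadratic programming, De Loera, Haddock, and Rademacher (2018) give an exponential example for Wolfe's method. The closest result to ours is by Disser and Mosis (2026), who simulate the simplex method by Wolfe's method. They deduce that, under Wolfe's original rule, deciding whether a given point is inserted is PSPACE-hard and counting the insertions is NP-hard. Their point sets encode general linear programs. We obtain PSPACE-hardness, together with an exponential gap for the count, from a diagonal objective and the constraints $x_i\le x_j$ of a tree. This also limits exact complexity certification (Cimini and Bemporad 2017), already for a single instance of (1).

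We borrow two general devices. Geometrically separated scales are standard since Klee and Minty. Gadgets that postpone a pivot by making it look unattractive appear in Fearnley and Savani (2015) and in the earlier work they credit. Their reduction wires two Boolean circuits into a feedback loop. Our stages are joined by single edges, so we use a different reduction in which information travels in one direction only.

## Proposed Construction

We first encode a quantified Boolean formula in a system of switches. We then simulate each switch by seven vertices, and finally embed the result in a tree of degree three or in a grid.

### Algorithm Model and Switch Systems

SBM maintains a forest $F\subseteq\mathcal E$, which Wang et al. store in the matrix $\mathbf C'$. The components of $F$ are the *blocks*. Every vertex of a block $B$ has as its value the weighted mean

$$\mu(B)=\frac{1}{w(B)}\sum_{i\in B}w_iy_i,\qquad w(B)=\sum_{i\in B}w_i .$$

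An *outer iteration* selects an edge $g$ of maximum positive violation. It then minimizes the objective subject to the constraints $F\cup\{g\}$, calling the inner loop if necessary, and drops the edges at which the merged block splits. We use only this specification of the inner loop (Wang et al. 2022, Algorithm 1 and Lemma 2). The description also makes sense for graphs with parallel edges and directed cycles.

**Assumption 1.** *SBM is applied to (1) in exact arithmetic and starts from $F=\emptyset$. Ties are resolved by an arbitrary fixed polynomial-time rule that depends on the instance and the current forest.*

Deleting an edge of a forest divides its block into a *tail side* and a *head side*. The following test will determine every iteration in this paper.

**Lemma 1.** *Suppose that $g$ is selected at $F$, and that $F'\subseteq F\cup\{g\}$ satisfies two conditions.*

- *(Keep) For each edge of $F'$, its tail side in $F'$ has a strictly larger mean than its head side.*
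- *(Drop) Each other edge of $F\cup\{g\}$ runs from a block of $F'$ to a block of strictly larger mean.*

*Then the iteration ends with the forest $F'$.*

**Definition 1.** A *switch system* consists of switches $1,\dots,N$. Switch $s$ has a *target* $\tau_s\in\{s+1,\dots,N+1\}$ and a *depth* $\delta_s\in\{1,\dots,N\}$, and it is labelled *urgent* or *patient*. At any time a switch is *armed* or *spent*. Initially all are armed.

A spent switch $r$ *covers* $s$ if $r<s<\tau_r$. A switch is *enabled* if it is armed and not covered. In one step, the first enabled urgent switch *fires*. If there is none, the last enabled patient switch fires. When $t$ fires, it becomes spent, and every $s>t$ with $\delta_s>\delta_t$ becomes armed. The system halts when no switch is enabled.

Every system halts, because the indicator vector of the spent switches increases lexicographically. Now consider a formula

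$$\Phi=\exists\xi_1\forall\xi_2\cdots\exists\xi_{n-1}\forall\xi_n\ \varphi ,$$

where $n$ is even and $\varphi$ is a conjunction of $m$ clauses, each on at most three distinct variables. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer and Meyer 1973).

**Lemma 2.** *Given $\Phi$ and $k\ge1$, one can construct a system of $N=k+O(n+m)$ switches, in time polynomial in $N$, with the following properties. If $\Phi$ is true, switch $N$ fires and there are at least $2^k-1$ firings. If $\Phi$ is false, switch $N$ never fires and there are $O(2^nm)$ firings.*

### Stage Design

Fix a switch system. We encode its rules in two permutations of $\{1,\dots,N\}$.

- The permutation $\pi$ numbers first the patient switches in increasing order and then the urgent switches in decreasing order. Thus the enabled switch with the largest $\pi_s$ fires.
- The permutation $\rho$ numbers the switches by increasing depth, breaking ties by decreasing index. Thus, for $s>t$, we have $\rho_s>\rho_t$ exactly when $\delta_s>\delta_t$.

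With $U=100N^2$ and $K=3N$, put

$$T_s=10U-Ks,\qquad H_s=10U-K\tau_s+s,\qquad L_s=-10U+\rho_s,$$

$$\alpha_s=T_s-13U-\pi_s,\qquad \beta_s=4U+s .$$

The numbers $10U$, $T_s$ and $H_s$ are all distinct, and $H_s<T_s$.

Switch $s$ is represented by *stage* $s$, shown in Figure 1. It has vertices $u_s,a_s,b_s,c_s,d_s,h_s,\ell_s$. Its edges are $hd,db,du,uc,ac,c\ell$ and the *port* $u_su_{s-1}$. An extra stage $0$ is the directed path $h_0,d_0,u_0,c_0,\ell_0$. Together the stages form a tree $\mathcal T$, with the data in Table 1.

```
              h → d → b
                  ↓
         u(s+1) → u → u(s-1)
                  ↓
              a → c → ℓ
```

Figure 1: Stage $s$ and its two neighbors.

Table 1: The data $y$.

| | $u$ | $h$ | $\ell$ | $a$ | $c$ | $b$ | $d$ |
|---|---|---|---|---|---|---|---|
| stage $s\ge1$ | $T_s$ | $H_s$ | $L_s$ | $6U$ | $2\alpha_s-6U$ | $-6U$ | $2\beta_s+6U$ |
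| stage $0$ | $-13U$ | $10U$ | $-10U$ | – | $-3U$ | – | $U$ |

We also need a variant $\mathcal T^+$. It has an additional *ground* vertex $o$ with $y_o=0$. The edges at $o$ are arbitrary, except that they must include $o\ell_s$ for every $s\ge0$.

The weights are defined through *ranks* $1,2,\dots$. In increasing order, the ranks within a stage $s\ge1$ belong to

$$\{a,c\},\quad\{b,d\},\quad u,\quad\ell,\quad h,$$

where each pair shares one rank. In stage $0$ the order is $d,c,u,h,\ell$. Each stage ranks above all later stages, and $o$ ranks highest. A vertex of rank $r$ has weight $M^r$, where $M=200(7N+6)U$.

The stages work as follows. Between firings, $u_s$ takes approximately the value of $u_{s-1}$, capped at $T_s$ if $s$ is armed and at $H_s$ if $s$ is spent. The violation of $u_sc_s$ then exceeds $13U$ exactly when $s$ is enabled. Selecting this edge sends $u_s$ down to $L_s$ and back up to $H_s$. The dip passes through all later stages and rearms those of greater depth. The pairs $\{a,c\}$ and $\{b,d\}$ control the timing: each divides a difference of about $20U$ into two smaller violations.

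**Lemma 3.** *Suppose that the switch system halts after $R$ firings. Then SBM makes between $6R$ and $6N(R+3)$ outer iterations on $\mathcal T$ and on $\mathcal T^+$, and the outcome of each is given by Lemma 1. Moreover, the following are equivalent: switch $N$ fires; $u_Nc_N$ is selected on $\mathcal T$; $c_N\ell_N$ is selected on $\mathcal T^+$.*

### Embedding in Trees and Grids

Suppose that the vertices of $\mathcal G$ are partitioned into parts that are connected as undirected graphs. The *quotient* has one vertex for each part and retains all edges between different parts. We can force SBM to form this quotient before it does anything else.

**Lemma 4.** *Given integer weights and data on a quotient with $p'$ vertices, one can compute in polynomial time integer weights and data on $\mathcal G$ with the following property. The first $p-p'$ outer iterations select edges inside parts and turn the parts into blocks. SBM then follows a run on the quotient, for as long as the outcomes of that run are given by Lemma 1.*

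For the tree embedding, replace each $u_s$ with $s\ge1$ by an edge $u_s'u_s''$. Attach the incoming edges of $u_s$ to $u_s'$ and the outgoing edges to $u_s''$. This gives an oriented tree with $8N+5$ vertices, maximum degree three, and quotient $\mathcal T$.

A grid has an edge from each cell to its right neighbor and to its lower neighbor. Place one copy of the tile in Figure 2 for each of the stages $N,N-1,\dots,0$, from left to right. In the tile of stage $0$, replace $a$ and $b$ by $o$. Add one column of $o$'s at the far left.

```
    o o o o
    h d b o
    o d o o
    u u u u
    o c o o
    a c ℓ o
    o o o o
```

Figure 2: The tile of one stage.

All cells marked $o$ form one connected part. Each other letter forms one part within its tile. The quotient of this $7\times(4N+5)$ grid has the form $\mathcal T^+$, and each edge of $\mathcal T$ comes from exactly one grid edge.

### Complexity Analysis

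A switch system can act as a binary counter, which gives our first theorem.

**Theorem 1.** *Under Assumption 1, for every $N\ge1$ there are instances of (1), of bit length polynomial in $N$, on which SBM makes at least $2^N$ outer iterations. The graph can be an oriented tree with $8N+5$ vertices and maximum degree three, or the $7\times(4N+5)$ grid.*

Using the systems of Lemma 2 gives our main result.

**Theorem 2.** *Let Assumption 1 hold. Consider instances of (1) with integer weights and data in binary, either on oriented trees of maximum degree three or on grids with seven rows. For each of these two classes:*

*(a) It is PSPACE-complete to decide whether the outer loop ever selects a given edge.*

*(b) It is PSPACE-complete to decide whether the number of outer iterations exceeds a given binary integer.*

*(c) For each fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish instances with at most $2^{p^\varepsilon}$ outer iterations from instances with at least $2^{p/60}$.*

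For large $p$, an upper bound that overestimates the count by a factor of at most $2^{p/100}$ separates the two cases in (c). Hence no such bound can be computed in polynomial time unless P = PSPACE.

### Extension to the Goldfarb–Idnani Method

The dual active set method of Goldfarb and Idnani (1983) is one of the benchmarks of Wang et al. On our instances it visits the same forests as SBM.

**Corollary 1.** *Theorems 1 and 2 also hold for the Goldfarb–Idnani method in exact arithmetic, started at the unconstrained minimizer and always adding a most violated constraint. Here an outer iteration means the addition of one constraint, and ties are resolved as in Assumption 1.*

## Conclusions

On a grid with one row, SBM makes at most $p-1$ merges. With seven rows, or on an oriented tree of degree three, its run can evaluate any quantified Boolean formula. Its convergence theorem therefore cannot be strengthened to a subexponential bound in $p$ on these classes. Unless P = PSPACE, it cannot be supplemented by an accurate and efficiently computable bound for each instance either. Our instances use mixed edge orientations and exponentially separated weights, and we make no claim about rooted trees, equal weights, or other selection rules.

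## Supplementary Material

### Proof of Lemma 1

Give each block of $F'$ its mean, and give each dropped edge the multiplier zero. Consider an edge of $F'$ with tail side $A$ and head side $B$. Summing the stationarity equations over $A$ gives its multiplier,

$$\lambda=\sum_{i\in A}w_i\bigl(y_i-\mu(A\cup B)\bigr)=\frac{w(A)\,w(B)}{w(A)+w(B)}\bigl(\mu(A)-\mu(B)\bigr)>0 .$$

The dropped edges are strictly satisfied, so the KKT conditions for $F\cup\{g\}$ hold. The minimizer is unique by strict convexity. The multipliers are unique because the constraints of a forest are linearly independent. An edge with a positive multiplier must be kept, and a strictly satisfied edge must be dropped. Hence the outcome is $F'$. ∎

### Proof of Lemma 2

**The system.** We use three kinds of component. The name of a component also denotes its first position, and End denotes $N+1$.

- A *routine* $(q_1,\dots,q_r)$ consists of $r$ consecutive switches with targets $q_r,\dots,q_1$, in that order. Its last switch is urgent and the others are patient.
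- A *latch* is a single urgent switch with a specially chosen depth.
- The *counter* consists of $k$ patient switches with $\tau_s=s+1$.

From left to right, the system consists of

$$Q_1,P_{1,0},P_{1,1},\ \dots,\ Q_n,P_{n,0},P_{n,1},\ Q_{n+1},\ C_1,\dots,C_m,\ Z_n,\dots,Z_2,Z_1 .$$

The group $C_j$ begins with one latch for each literal of clause $j$, in order of decreasing variable index. These *literal latches* have target $Y_j$. The group ends with the two routines $X_j=(Z_n)$ and $Y_j=(\mathrm{End})$. The components $Z_n,\dots,Z_2$ are latches with target End, and $Z_1$ is the counter. The remaining routines are

$$\begin{aligned}
Q_i&=(P_{i,0},P_{i,1},Z_{i-1})\quad(1\le i\le n),\\
P_{i,v}&=(\text{the latches of all literals made true by }\xi_i=v,\ \text{then }Q_{i+1}),\\
Q_{n+1}&=(X_1,\dots,X_m),
\end{aligned}$$

where the third target of $Q_1$ is omitted.

A literal latch of $\xi_i$ has depth $P_{i,0}$, and the latch $Z_i$ has depth $Q_i$. Every other switch has $\delta_s=s$. In particular, $\delta_s\le s$ for all $s$.

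**Flow of control.** Suppose that $t$ has just fired. No urgent switch before $t$ is enabled, and no switch before $t$ covers anything after $t$. Firings after $t$ do not change these facts. Hence only switches after $t$ fire until none of them is enabled. We call this stretch of the run the *jump* from $t$. At its start, every switch after $t$ that is not a latch is armed.

At the start of a jump, say that *control is at* $q\ge\tau_t$ if no switch strictly between $t$ and $q$ is enabled. Control begins at $\tau_t$. If a spent latch $r$ satisfies $r\le q<\tau_r$, control passes to $\tau_r$. Otherwise, one of the following cases holds.

- If $q=\mathrm{End}$, the jump is over.
- If $q$ is a latch, it is the first enabled urgent switch. It fires, and the jump from $t$ ends when the jump from $q$ does.
- If $q$ is a routine $(q_1,\dots,q_r)$, all its switches are enabled. Its urgent switch fires and jumps to $q_1$. When that jump ends, the preceding switch is the last enabled one, so it fires and jumps to $q_2$, and so on. The jump from $t$ ends when the jump to $q_r$ does.
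- If $q$ is the counter, its switches count in binary. They make $2^k-1$ firings, beginning with switch $N$.

The whole run is likewise an execution of the routine $Q_1$. We say that $Z_i$ is *reached* if control is at $Z_i$ and $Z_i$ is not covered. A latch that is reached is spent afterwards. The counter runs only when it is reached.

**Evaluation.** Put $\Psi_{n+1}=\neg\varphi$ and $\Psi_i=\forall\xi_i\,\neg\Psi_{i+1}$. Since $n$ is even, $\Phi$ is equivalent to $\exists\xi_1\Psi_2$.

Call an execution of $Q_i$ *proper* for an assignment to $\xi_1,\dots,\xi_{i-1}$ if two conditions hold at its start. First, the spent literal latches are exactly those made true by the assignment. Second, the latches $Z_j$ with $j\ge i$ are armed.

We claim that a proper execution of $Q_i$, for $2\le i\le n+1$, has two properties.

1. It reaches $Z_{i-1}$ if and only if $\Psi_i$ is true, and it reaches no $Z_j$ with $j<i-1$.
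2. It fires no literal latch of $\xi_1,\dots,\xi_{i-1}$, and it rearms no latch of depth at most $Q_i$.

We use downward induction. Observe first that firing a latch $Z_j$ rearms no latch, since all later latches have smaller depth.

Let $i=n+1$. The routine $X_j$ is covered exactly when clause $j$ is satisfied, in which case control passes to $Y_j$ and from there to End. Otherwise $X_j$ fires and $Z_n$ is reached. Apart from $Z_n$, every switch that fires has depth at least $Q_{n+1}$. This proves both properties.

Now let $i\le n$. Each switch of $Q_i$ rearms the literal latches of $\xi_i,\dots,\xi_n$ and the latches $Z_j$ with $j>i$. It rearms no other latch.

The routine $P_{i,v}$ then visits the latches made true by $\xi_i=v$. Each is armed and uncovered, because the latches before it in its clause belong to later variables. So it fires, and $Y_j$ ends its jump. These firings, and those of $P_{i,v}$ itself, have depth at least $P_{i,0}$. They therefore rearm no literal latch of $\xi_1,\dots,\xi_i$ and no $Z_j$ with $j\le i$. It follows that the ensuing execution of $Q_{i+1}$ is proper for the assignment extended by $\xi_i=v$.

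By induction, $Z_i$ is spent after the two executions of $Q_{i+1}$ exactly when $\Psi_{i+1}$ holds for some $v$. The third switch of $Q_i$ rearms $Z_n,\dots,Z_{i+1}$ and jumps to $Z_{i-1}$. This position is covered exactly when $Z_i$ is spent. Together with the induction hypothesis, these observations prove both properties.

The same argument shows that $Q_1$ executes $Q_2$ properly for each value of $\xi_1$. Hence the counter is reached exactly when $\Phi$ is true. If it is not reached, each of the $2^{n+1}-1$ executions of a routine $Q_i$ accounts for $O(m)$ firings outside its executions of $Q_{i+1}$. The total is $O(2^nm)$. ∎

### Proof of Lemma 3

**Levels.** The *level* of a vertex set is the average of $y$ over its vertices of highest rank. All levels are integers, and the pairs $\{a_s,c_s\}$ and $\{b_s,d_s\}$ have levels $\alpha_s$ and $\beta_s$. The data span less than $28U$, so the mean of a set differs from its level by at most $28U(7N+6)/M<1/4$.

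The *gap* of an edge is the level of the block of its tail minus the level of the block of its head. By the estimate above, SBM always selects an edge of maximum gap, and it suffices to check Lemma 1 with levels in place of means.

Every level is within $8N^2<U/10$ of a multiple of $U$. We write $\approx j$ for "within $U/5$ of $jU$". In a stage $s\ge1$,

$$T,H\approx10,\qquad L\approx-10,\qquad\alpha\approx-3,\qquad\beta\approx4,\qquad y_c\approx-12,\qquad y_d\approx14 .$$

Until the last part of the proof we work on $\mathcal T$.

**Local tests.** The *output* $x$ of stage $s$ is the level of the block of $u_s$. Its *input* $z$ is the output of stage $s-1$. Each side of an edge of stage $s$ contains a vertex of stage $s$ or $s-1$. Later stages therefore have no influence on the gaps or tests of stage $s$, and earlier stages influence them only through $z$.

The input will always be *high*, meaning $10U$, $T_r$ or $H_r$, or *low*, meaning $-13U$, $-10U$ or $L_r$, with $r<s$. In particular, it differs from $T_s$, $H_s$ and $L_s$.

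Fix $s\ge1$ and a candidate forest $F'$, and let $B$ be the block of $u$. Put $x^\circ=H$ if $h\in B$, put $x^\circ=L$ if $h\notin B$ and $\ell\in B$, and put $x^\circ=T$ otherwise. Then $x=z$ if the port lies in $F'$, and $x=x^\circ$ if it does not. Reading off the levels of the two sides gives the following sufficient conditions for the tests of Lemma 1.

1. The port can be kept if $x^\circ>z$ and dropped if $x^\circ<z$.
2. If $\ell\in B$, then $uc$ and $c\ell$ can be kept if $x\ge L$. If $h\in B$, then $hd$ and $du$ can be kept if $x<H$, or if $x=H$ and $\ell\in B$.
3. Let $c\in B$. Then $ac$ can be kept if $x<6U$ and dropped if $x>6U$, and $c\ell$ can be dropped if $x<L$. If $a,\ell\notin B$, then $uc$ can be kept if $x>y_c$.
4. Let $d\in B$. Then $db$ can be kept if $x>-6U$ and dropped if $x<-6U$, and $hd$ can be dropped if $x>H$. If $b,h\notin B$, then $du$ can be kept if $x<y_d$.
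5. If $\{a,c\}$ is a block, then $ac$ can be kept, and $uc$ can be dropped if $x<\alpha$. If $\{b,d\}$ is a block, then $db$ can be kept, and $du$ can be dropped if $x>\beta$.

These five rules certify every change listed below for a stage $s\ge1$. Edges not mentioned as dropped are kept.

**States.** Table 2 lists five states of a stage.

Table 2: States of stage $s\ge1$.

| State | Input $z$ | Port in $F$ | Other edges in $F$ | Output |
|---|---|---|---|---|
| $\mathsf A_1$ | high, $z>H$ | iff $z<T$ | $ac,db$ | $\min(z,T)$ |
| $\mathsf A_2$ | high, $z<H$ | yes | $ac,hd,du,db$ | $z$ |
| $\mathsf S$ | high | iff $z<H$ | $uc,c\ell,hd,du,db$ | $\min(z,H)$ |
| $\mathsf A_{\rm low}$ | low | yes | $ac,hd,du$ | $z$ |
| $\mathsf S_{\rm low}$ | low, $z>L$ | yes | $ac,uc,c\ell,hd,du$ | $z$ |

In these states only three edges can have a positive gap. They are $c\ell$, with gap $\approx7$ in the three $\mathsf A$-states; $hd$, with gap $\approx6$ in $\mathsf A_1$; and $uc$, with gap $x-\alpha$ in $\mathsf A_1$ and $\mathsf A_2$. Hence every gap in these states is at most $13U+N$.

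In the sequences below, each selected edge has the unique largest gap within its stage. That gap is shown in parentheses.

**Falls.** Let the input change from high to a low value $z\ge-10U$. If the port is in $F$, the stage changes in that same iteration. Otherwise the port acquires gap $\approx20$, and the stage first changes when the port is selected. In both cases the port is kept, and the output becomes $z$ and stays there.

| From | Dropped at the first change | Subsequent selections | To |
|---|---|---|---|
| $\mathsf A_1$ | none | $du$ $(\beta_s-z)$, dropping $db$; then $hd$ $(\approx20)$ | $\mathsf A_{\rm low}$ |
| $\mathsf A_2$ | $db$ | none | $\mathsf A_{\rm low}$ |
| $\mathsf S$, if $z<L_s$ | $db,c\ell$ | $ac$ $(\approx16)$, dropping $uc$ | $\mathsf A_{\rm low}$ |
| $\mathsf S$, if $z>L_s$ | $db$ | $ac$ $(\approx16)$ | $\mathsf S_{\rm low}$ |

**Rises.** Let the input change from low to a high value $z$. The port is in $F$, so the stage changes in that same iteration. Its output takes its final, high value at once.

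| From | Dropped at once | Subsequent selection | To |
|---|---|---|---|
| $\mathsf A_{\rm low}$, if $z>H_s$ | $hd$, and the port if $z>T_s$ | $db$ $(\approx16)$, dropping $du$ | $\mathsf A_1$ |
| $\mathsf A_{\rm low}$, if $z<H_s$ | none | $db$ $(\approx16)$ | $\mathsf A_2$ |
| $\mathsf S_{\rm low}$ | $ac$, and the port if $z>H_s$ | $db$ $(\approx16)$ | $\mathsf S$ |

**Rest configurations.** Say that SBM is *at rest* if the edges of stage $0$ in $F$ are $hd$ and $du$, and every other stage is in $\mathsf A_1$, $\mathsf A_2$ or $\mathsf S$. Stage $0$ then has output $10U$. We regard switch $s$ as spent if its stage is in $\mathsf S$, and as armed otherwise.

Let the *cap* of stage $r$ be $T_r$ if it is armed and $H_r$ if it is spent. By Table 2, the output of stage $s\ge1$ is the smallest cap among stages $1,\dots,s$. Consider an armed switch $s$.

- If $s$ is enabled, every spent $r<s$ has $\tau_r\le s$, so $H_r>T_s$. All earlier caps therefore exceed $T_s$. The stage is in $\mathsf A_1$ with its port outside $F$, and $u_sc_s$ has gap $13U+\pi_s$.
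- If $s$ is covered by $r$, its output is at most $H_r\le T_s-2N$. Then $u_sc_s$ has gap less than $13U$.

The largest gap in stage $0$ is that of $u_0c_0$, which is exactly $13U$. Consequently SBM selects $u_tc_t$, where $t$ is the switch that fires next. If the system has halted, it selects $u_0c_0$.

**One firing.** Let $t\ge1$ be the switch that fires. Earlier stages do not change. The input of stage $t$ stays above $T_t$, so its port stays slack, and the stage makes the following selections.

| Step | Selected | Dropped | New output |
|---|---|---|---|
| 1 | $uc$ $(13U+\pi_t)$ | $ac$ | $T_t$ |
| 2 | $c\ell$ $(\approx20)$ | none | $L_t$ |
| 3 | $ac$ $(\approx16)$ | none | $L_t$ |
| 4 | $du$ $(\beta_t-L_t\approx14)$ | $db$ | $L_t$ |
| 5 | $hd$ $(\approx20)$ | $ac$ | $H_t$ |
| 6 | $db$ $(\approx16)$ | none | $H_t$ |

It ends in state $\mathsf S$. We now check how these steps interleave with the later stages. Steps 2–6, and all selections in falls and rises, have gap greater than $13U+N$. So no other edge is selected while one of them is available.

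Step 2 starts a fall with $z=L_t$ in stage $t+1$, and the fall passes from stage to stage. Every selection in these falls has a larger gap than step 4, because $\beta_s>\beta_t$ for $s>t$. Until all falls are complete, the first unfinished stage offers such a selection. Hence all later stages reach their low states before step 4.

Step 5 starts a rise in all later stages at once. Step 6 and the other edges $db$ are then selected in some order, and SBM is at rest again.

A stage $s>t$ is now spent exactly when it was spent before and $L_t>L_s$. This inequality is equivalent to $\delta_s\le\delta_t$. So the new rest configuration is the state of the switch system after $t$ fires. The transition takes between $6$ and $6+4(N-1)\le6N$ iterations.

**The start.** Initially $F=\emptyset$ and stage $0$ has output $-13U$. Its positive gaps are $14U$ on $du$, $9U$ on $hd$, and $7U$ on $c\ell$.

In an untouched stage $s\ge1$, the largest gap apart from the port is that of $uc$, which is $\approx22$. The port of the first untouched stage has gap $T_s+13U\approx23$, and later ports have negative gaps. Hence the port is the first edge selected in each stage, and it makes the output $-13U$. The stage then selects $du$ $(\approx27)$, $hd$ $(\approx23)$ and $ac$ $(\approx18)$. Nothing is dropped, and the stage arrives in $\mathsf A_{\rm low}$.

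When all stages have arrived, SBM selects $d_0u_0$ $(14U)$ and then $h_0d_0$ $(23U)$. Both are kept, since their head sides have level $-13U$ and their tail sides have positive level. The output of stage $0$ becomes $10U$. All stages rise, and SBM comes to rest with every switch armed. This takes $5N+2$ iterations.

**The halt.** When the system halts, SBM selects $u_0c_0$ $(13U)$ and then $c_0\ell_0$ $(20U)$. Nothing is dropped in stage $0$, since every tail side has level $10U$ and every head side has negative level. The output becomes $-10U$, which is below every $L_s$. All stages therefore fall to $\mathsf A_{\rm low}$. This takes at most $3N+2$ iterations.

Call the resulting forest $F^*$. It is reached within $6N(R+2)$ iterations. Up to this point, each of $u_Nc_N$ and $c_N\ell_N$ has been selected exactly if switch $N$ has fired.

**Termination on $\mathcal T$.** At $F^*$, the only positive gaps are those of the edges $c_s\ell_s$ with $s\ge1$. Each is selected once and creates the block $\{a_s,c_s,\ell_s\}$ of level $L_s$. Nothing is dropped, since $6U>L_s$ and $\alpha_s>L_s$. All edges outside the forest then have negative gaps, so SBM stops. The edge $u_Nc_N$ is not selected in these $N$ iterations.

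**The run on $\mathcal T^+$.** Before $F^*$ is reached, each selected gap exceeds the absolute level of every block. Indeed, before $d_0u_0$ is selected, the selected gaps exceed $17U$ and the absolute levels are below $15U$. For $d_0u_0$ and $h_0d_0$, the gaps are at least $14U$ and the absolute levels are at most $13U$. Afterwards, the gaps are at least $13U$ and the absolute levels are at most $10U$. Since $y_o=0$, no edge at $o$ is selected, and the analysis up to $F^*$ applies unchanged.

At $F^*$, stage $0$ and all $u_s,d_s,h_s$ form one block $B^*$ of level $-10U$. In order of increasing level, the other blocks are the singletons $\ell_s$, the singletons $b_s$, the pairs $\{a_s,c_s\}$, and $o$. So an edge from $o$ into $B^*$ is selected.

Every edge of $B^*$ points towards $\ell_0$. Its head side has level $-10U$, and the vertex of highest rank on its tail side is some $h_r$, with $y_{h_r}>0$. Adding $o$ to either side changes the level of that side to $0$. Hence nothing is dropped, and the new block has level $0$.

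The remaining blocks now join it one at a time:

- first each $\ell_s$, through an edge from $o$, whose gap $\approx10$ exceeds the gap $\approx7$ of $c_s\ell_s$;
- then each $b_s$, with gap $6U$;
- then each pair $\{a_s,c_s\}$, with gap $\approx3$.

Each new edge has a tail side of level $0$ and a head side of negative level, so it is kept. The edge $a_sc_s$ is kept whichever of its ends is attached, because $6U>0>y_{c_s}$. Every other side that gains vertices already contains a vertex of higher rank, so its level is unchanged.

After $3N+1$ iterations there is a single block, and SBM stops. The edge $c_N\ell_N$ is not selected in these iterations. On both graphs the total is at most $6N(R+3)$. ∎

### Proof of Lemma 4

Multiplying all weights, or all data, by a positive constant does not change the run. It therefore suffices to construct rational numbers of polynomial bit length.

Multiply the quotient weights by $p$, and divide the weight of each part equally among its vertices. Then every $w_v\ge1$. Let $W$ be the total weight. Let $\tilde y_v$ be the datum of the part containing $v$, and put $D=1+\max_v|\tilde y_v|$.

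Choose a spanning tree in each part, and list the edges of these trees as $g_1,\dots,g_q$, where $q=p-p'$. For $j=q,\dots,1$, define

$$\eta_j=D+\sum_{i>j}\Lambda_i,\qquad\Lambda_j=5W\eta_j .$$

These numbers have polynomial bit length. For a vertex set $A$, let $\sigma_j(A)$ be $1$ if $g_j$ leaves $A$, $-1$ if $g_j$ enters $A$, and $0$ otherwise. Put

$$y_v=\tilde y_v+\frac1{w_v}\sum_j\sigma_j(\{v\})\Lambda_j .$$

Since $\sum_{v\in A}\sigma_j(\{v\})=\sigma_j(A)$ and $w(A)\ge1$, we have

$$\Bigl|\mu(A)-\frac{\sigma_j(A)\Lambda_j}{w(A)}\Bigr|\le\eta_j\quad\text{whenever }\sigma_i(A)=0\text{ for all }i<j. \tag{2}$$

Note also that $\Lambda_j/w(A)\ge5\eta_j$.

We prove by induction that, just before iteration $j\le q$, the blocks are the components of $\{g_1,\dots,g_{j-1}\}$. Let $A$ and $B$ be the blocks containing the tail and the head of $g_j$. By (2), an edge from $A$ to $B$ has violation at least

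$$\Lambda_j/w(A)+\Lambda_j/w(B)-2\eta_j .$$

Every other edge has violation at most

$$\max\{\Lambda_j/w(A),\ \Lambda_j/w(B)\}+2\eta_j ,$$

which is strictly smaller. So the selected edge $g_j'$ runs from $A$ to $B$.

Now consider $g_i'$ in any forest that contains $g_1',\dots,g_i'$. Its two sides are unions of components of $\{g_1,\dots,g_{i-1}\}$. The edge $g_i$ leaves its tail side and enters its head side. By (2), the tail side has mean at least $4\eta_i$ and the head side has mean at most $-4\eta_i$. Thus $g_i'$ always passes the Keep test. In particular, nothing is dropped in iteration $j$, which completes the induction.

After $q$ iterations the blocks are the parts. For a union of parts every $\sigma_j$ vanishes, so its mean is the same as in the quotient. The violations and the tests of all edges between parts therefore agree with those in the quotient. Edges inside parts have violation zero, and $g_1',\dots,g_q'$ continue to pass the Keep test. Lemma 1 now transfers each iteration from the quotient to $\mathcal G$. ∎

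### Proof of Theorem 1

Take $N$ patient switches with $\tau_s=s+1$ and $\delta_s=s$. No switch is ever covered. Each step fires the last armed switch and rearms all later ones, so $R=2^N-1$. By Lemmas 3 and 4, SBM makes at least $6(2^N-1)\ge2^N$ outer iterations on either embedding. There are $O(N)$ ranks and $M=O(N^3)$, so the bit length is polynomial in $N$. ∎

### Proof of Theorem 2

An outer iteration solves a strictly convex quadratic program with rational data, so it can be simulated in polynomial time. The optimal value subject to $F$ increases strictly with each iteration. Hence no forest repeats, and there are at most $2^{|\mathcal E|}$ iterations. Storing the current forest and an iteration counter shows that the problems in (a) and (b) lie in PSPACE.

For hardness, apply Lemma 2 to $\Phi$. This gives $N=k+N_0$ switches, where $n\le N_0=O(n+m)$. Build the tree or the grid, with weights and data from Lemma 4. By Lemmas 2–4, $\Phi$ is true exactly when SBM selects the edge corresponding to $u_Nc_N$ in the tree, or to $c_N\ell_N$ in the grid. Taking $k=1$ proves (a).

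For (c), take $k=\lceil(CN_0)^{1/\varepsilon}\rceil$, where $C\ge9$ is a sufficiently large constant depending on $\varepsilon$. The reduction is still polynomial. We have $N\le2k$ and $k\le p\le28N+35\le60k$.

If $\Phi$ is true, the number of iterations is at least $6(2^k-1)\ge2^{p/60}$. If $\Phi$ is false, it is at most

$$p+6N(R+3)=O(2^nk^2).$$

Since $n\le k^\varepsilon/C$, this is at most $2^{k^\varepsilon}\le2^{p^\varepsilon}$ when $C$ is large. For large $C$ we also have $2^{p^\varepsilon}<2^{p/60}$. This proves (c), and the hardness in (b) follows. ∎

### Proof of Corollary 1

Suppose that the active set is a forest $F$, as it is initially, and that the method chooses the violated edge $g=ij$. It raises the multiplier of $g$ from zero while preserving stationarity and the active equalities. It drops an active edge whenever the multiplier of that edge would become negative, and it stops when $x_i=x_j$.

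During this process the value of the block of $i$ decreases, the value of the block of $j$ increases, and all other values stay fixed. In the block of $i$, a multiplier decreases only if its edge points away from $i$. Once such an edge is dropped, its head keeps its value and its tail cannot rise, so the edge remains satisfied. The symmetric statement holds in the block of $j$.

The final point therefore satisfies the KKT conditions for $F\cup\{g\}$. Whenever Lemma 1 applies, the new active set is the forest $F'$ of that lemma. Thus, on our instances, the method follows a run of SBM. Lemmas 3 and 4 hold however ties are resolved, so the lower bounds and the hardness results carry over. Membership in PSPACE follows by the same simulation as before. ∎
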